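# Separability of generic deep postnonlinear mixtures from the border of their support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A postnonlinear mixture of bounded sources can be identified from the border of its support. We prove that this principle holds generically for any number of postnonlinear layers. The model has $n\ge3$ channels, any number of possibly dependent sources whose support is a polytope, and unknown small bounded noise after every nonlinearity. The nonlinearities are unknown, monotone and analytic, with non-periodic derivatives. Suppose that a certain non-zero polynomial in the weights and in finitely many derivatives of the nonlinearities does not vanish identically on any facet of the linearly mixed polytope. Then, among all analytic models of no greater depth, the support of the observations determines the depth, the nonlinearities, the hidden matrices, that polytope and the noise ranges, up to scaling, translation and permutation. For sources supported on a box, it also determines their number and their mixing matrix. The proof rests on a local theorem for generic noise-free cascades whose layers are wider than the input: an arbitrarily small piece of the image, if of dimension at least two, determines the cascade among all cascades with no more neurons. The exceptional polynomial is not made explicit.

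## 1 Introduction

Blind source separation (BSS) is impossible for unrestricted nonlinear mixtures, even if the sources are independent [7]. The classical tractable case is the postnonlinear model of Taleb and Jutten [15], in which one matrix is followed by one unknown nonlinearity per sensor; see also [2]. Babaie-Zadeh, Jutten and Nayebi [3] observed that for bounded sources the border of the data reveals the nonlinearities. Theis and Gruber [16] formalized this for analytic nonlinearities and found the restriction on the matrix that the method needs. Later geometric results treat sources on a simplex [18] or in a subspace [11]. All of them concern a single layer.

We ask how far the border method reaches when postnonlinear layers are stacked into a deep network with unknown activations. Existing results on deep mixtures need special source distributions: Gaussian mixtures for piecewise affine maps [9], or densities with kinks for analytic maps [12]. Results on recovering network parameters [5, 6, 10, 14] take the input–output map as given, whereas in BSS the inputs are never seen. We show that a generic deep mixture with at least three channels is determined by its support alone, among models of no greater depth. Independence and densities play no role, there may be more sources than sensors, and every neuron may carry small bounded noise. To our knowledge, no identification from the support was known beyond one layer.

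The argument of [3, 16] compares straight edges. In a deep mixture the border is curved, and we compare instead the foliations cut out on it by the individual neurons. Two classical ideas enter. One is to linearize a superposition of univariate functions, as in the work of Vitushkin and Henkin [17]. The other is Abel's elimination of unknown functions [1]. Section 2 sets up these tools, and section 3 states and proves the separability results.

## 2 Basics

Let $\mathrm{Mat}(m\times n)$ denote the $m\times n$ matrices and $\mathrm{Gl}(n)$ the invertible ones. A map of $\mathbb R^n$ is *diagonal* if its $i$-th component depends only on the $i$-th variable. A square matrix is *monomial* if it has exactly one non-zero entry in each row and column. An *activation* is a $\mathcal C^1$ function $\mathbb R\to\mathbb R$ whose derivative never vanishes.

**Definition 1.** A *cascade of type* $(d;n_1,\dots,n_L)$ is a map
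$$F=f^L\circ A_L\circ\dots\circ f^1\circ A_1:\mathbb R^d\to\mathbb R^{n_L},$$
given together with its layers. The matrices $A_l\in\mathrm{Mat}(n_l\times n_{l-1})$ are injective, where $n_0=d$. The maps $f^l$ are diagonal, and their components are activations. Put
$$y^0=s,\qquad u^l=A_ly^{l-1},\qquad y^l=f^l(u^l).$$
The pairs $\nu=(l,i)$ are the *neurons*, with inputs $u_\nu$, outputs $y_\nu$ and activations $f_\nu$. Their number is $|F|$. The maps $s\mapsto y^l$ are the *truncations* of $F$.

Biases are part of the activations. A cascade is called $\mathcal C^N$ or analytic if its activations are. It has a left inverse of the same class on a neighbourhood of its image. Its *jet* $j^NF(s)$ is the list of all matrix entries and all numbers $f_\nu^{(k)}(u_\nu(s))$ with $1\le k\le N$.

**Definition 2.** A *network* $H:\mathbb R^p\to\mathbb R^n$ with $|H|=r$ neurons computes $z_\mu=g_\mu(v_\mu)$ for $\mu=1,\dots,r$. Here $v_\mu$ is an affine function of the input and of $z_1,\dots,z_{\mu-1}$, and $g_\mu$ is any univariate function. The output is an affine function of the input and of all $z_\mu$.

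We will work with Taylor series over a field $K$ of characteristic zero. Fix $d\ge2$. Let $\mathfrak m\subset K[[s_1,\dots,s_d]]$ be the ideal of series without constant term, and let $\mathbb F$ be the field of fractions of the ring. For $v\in\mathfrak m$ put $K[[v]]=\{\psi(v):\psi\in K[[t]]\}$.

Call $u,v\in\mathfrak m$ *parallel* if their gradients are linearly dependent over $\mathbb F$. If they are not parallel, there is a vector field $\partial=\sum c_k\,\partial/\partial s_k$ with $c_k\in\mathbb F$ such that $\partial u=1$ and $\partial v=0$. If $u$ has a non-zero linear part, it can serve as a coordinate, so $v$ is parallel to $u$ exactly when $v\in K[[u]]$.

**Definition 3.** Let $u\in\mathfrak m$ have a non-zero linear part. A subset of $\mathbb F$ is *thin for* $u$ if it lies in a finite sum $\sum_j w_jK[[v_j]]$, where $w_j\in\mathbb F$ and no $v_j\in\mathfrak m$ is parallel to $u$.

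Finite sums of thin sets are thin. Since $d\ge2$, every finite-dimensional $K$-subspace of $\mathbb F$ is thin. The next lemma is Abel's elimination.

**Lemma 4.** *If $a\in\mathbb F$ and $\{a\varphi(u):\varphi\in tK[t]\}$ is thin for $u$, then $a=0$.*

*Proof.* Suppose $a\ne0$. Consider more generally an expression $\sum_{k\le r}a_k\varphi^{(k)}(u)$ with $a_r\neq0$, whose values lie in $\sum_jw_jK[[v_j]]$ with all $w_j\ne0$. Choose $\partial$ with $\partial u=1$ and $\partial v_1=0$, and apply the operator $\partial-(\partial w_1)/w_1$.

The order of the expression rises by one, and its leading coefficient is unchanged. The space $w_1K[[v_1]]$ is annihilated. Any other space $wK[[v_1]]$ is mapped into a single space of the same form. A space $wK[[v_j]]$ with $v_j\ne v_1$ is mapped into a sum of two such spaces, with the same $v_j$. Finitely many steps therefore remove $v_1$ altogether, and then each other $v_j$ in turn.

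We end with an identity $\sum_{k\le q}b_k\varphi^{(k)}(u)=0$ for all $\varphi\in tK[t]$, with $b_q\ne0$. This is impossible, because the Wronskian of $t,t^2,\dots,t^{q+1}$ is a non-zero multiple of a power of $t$. $\square$

A *formal cascade* is defined as in definition 1, with matrices over $K$ and with $f_\nu\in tK[[t]]$, $f_\nu'(0)\ne0$. A *formal network* has linear forms in place of affine functions, and $g_\mu\in tK[[t]]$. The *parameters* of either are its matrix entries and the coefficients of its univariate series. A formal cascade is *generic* if its parameters are algebraically independent over $\mathbb Q$.

**Lemma 5.** *In a generic formal cascade, all $d\times d$ minors of the linear part of each $u^l$ are non-zero. The linear parts of any two distinct $u_\nu$ are linearly independent.*

*Proof.* We use induction on $l$. The linear part of $u^l$ is $A_lM$, where $M$ has rank $d$. The entries of $M$, and the linear parts of all earlier neurons, lie in the field generated by the parameters of earlier layers. Each assertion whose highest layer is $l$ says that some polynomial over this field does not vanish at $A_l$. The polynomial is non-zero, since $A\mapsto AM$ maps onto $\mathrm{Mat}(n_l\times d)$ and $d\ge2$. The entries of $A_l$ are algebraically independent over that field, so the assertion holds. $\square$

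A derivation $D:K\to K$ acts on series coefficientwise, and we write the result as $a^D$. If $b$ has no constant term, then
$$(a\circ b)^D=a^D\circ b+(a'\circ b)\,b^D .$$
In characteristic zero, the values of a derivation on an algebraically independent family can be prescribed freely. Hence, for a generic $F$, a neuron $\nu$ and $\varphi\in tK[t]$, there is a derivation $D_{\nu,\varphi}$ of $K$ that sends $f_\nu$ to $\varphi$ and annihilates all other parameters of $F$. It acts in some unknown way on the parameters of any second model. This lets us differentiate an identity between two models without assuming that the second depends smoothly on the first.

## 3 Separability of deep postnonlinear BSS

As in the one-layer case, neurons can be renumbered, and scalings and shifts can be moved between adjacent maps.

**Definition 6.** Let $F$ and $G=g^L\circ B_L\circ\dots\circ g^1\circ B_1$ be cascades of the same type. They are *equivalent on* $\Omega\subset\mathbb R^d$ if the following holds after renumbering the neurons within the layers $l<L$ of $G$. There are invertible diagonal affine maps $\alpha_l,\beta_l$ for $1\le l\le L$, with $\beta_L=\mathrm{id}$, and an invertible affine map $\beta_0$ of $\mathbb R^d$, such that
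$$g^l\circ\alpha_l=\beta_l\circ f^l\ \text{ on }u^l(\Omega),\qquad B_l\circ\beta_{l-1}=\alpha_l\circ A_l .$$

**Theorem 7 (Rigidity of a small piece of the image).** *Let $2\le d<n_1\le\dots\le n_L$. There are an integer $N\ge2$ and a non-zero polynomial $\Delta$, depending only on this type, with the following property. Call a $\mathcal C^N$ cascade $F$ of this type* regular at $s$ *if $\Delta(j^NF(s))\ne0$. Let $F$ be regular on a dense subset of a non-empty connected open set $\Omega\subset\mathbb R^d$.*

*(a) Let $H$ be a $\mathcal C^N$ network and $\tau$ a $\mathcal C^N$ map such that $F=H\circ\tau$ and $\operatorname{rank}H'(\tau(s))\le d$ on $\Omega$. Then $|H|\ge|F|$.*

*(b) Let $G$ be a $\mathcal C^N$ cascade with $d$ inputs, of any depth and widths, with $|G|\le|F|$ and $F(\Omega)\subset G(\mathbb R^d)$. Then $G$ has the type of $F$ and is equivalent to $F$ on $\Omega$.*

No genericity is asked of $G$ or $H$. We will construct $\Delta$ so that regularity at $s$ passes to all truncations, and so that it makes all $d\times d$ minors of the Jacobian of each $u^l$ non-zero at $s$.

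The restrictions in the theorem cannot be omitted.

- For $d=1$, a short arc on which no coordinate is stationary is already the image of a single layer.
- For $d=n_1$, the image does not locally see $f^1$.
- If $k$ is a nonlinear diagonal diffeomorphism of $\mathbb R^d$, then $F\circ k$ has the same image as $F$ and only $d$ more neurons.
- A hidden layer with affine activations can be merged with the next one, so some regularity is needed.

For fewer sources than channels, part (b) already removes all nonlinearities, provided the support of the sources has interior points. We now consider at least as many sources as channels, and add noise:
$$\mathbf y^1=f^1(A\mathbf S)+\mathbf e^1,\qquad \mathbf y^l=f^l(A_l\mathbf y^{l-1})+\mathbf e^l\quad(2\le l\le L),\qquad \mathbf X=\mathbf y^L .$$
Here $A\in\mathrm{Mat}(n\times m)$ and $A_l\in\mathrm{Gl}(n)$. We abbreviate this as $\mathbf X=\Psi(A\mathbf S,\mathbf e)$.

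The only assumption on the distribution is that $(\mathbf S,\mathbf e)$ has support $P_0\times E$. Here $P_0$ is a convex polytope, and $E$ is a *box*, that is, a product of compact intervals $E_\nu$, which may be points. With $P=AP_0$ we get
$$\operatorname{supp}\mathbf X=\Psi(P\times E).$$

**Definition 8.** A *model* is a triple $(\Psi,P,E)$ as above with analytic activations. A second model $(\tilde\Psi,\tilde P,\tilde E)$ of the same depth, with layers $g^l,B_l$, is *equivalent* to it if the following holds after renumbering neurons. There are maps $\alpha_l,\beta_l$ ($1\le l\le L$) as in definition 6 and vectors $c_l$ such that
$$g^l\circ\alpha_l=\beta_l\circ f^l+c_l,\qquad B_l\circ\beta_{l-1}=\alpha_l\circ A_l\ \ (l\ge2),$$
$$\tilde P=\alpha_1(P),\qquad \tilde E^l=\beta_l'E^l-c_l ,$$
where $\beta_l'$ is the linear part of $\beta_l$.

Let $n\ge3$, and let $P$ have interior points. If $\iota:\mathbb R^{n-1}\to\mathbb R^n$ is an affine parametrization of the hyperplane of a facet of $P$, then $\Psi(\iota(\cdot),e)$ is a cascade of type $(n-1;n,\dots,n)$. The pair $(\Psi,P)$ is *regular* if every facet has a parametrization $\iota$ for which $\Psi(\iota(\cdot),0)$ is regular at some point.

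By analyticity, regularity then holds at almost every point of every facet.

**Theorem 9 (Separability of bounded deep postnonlinear BSS).** *Let $n\ge3$ and $L\ge1$. Let $(\Psi,P)$ be regular of depth $L$, and assume that no $f_\nu'$ is periodic. Then there is $\varepsilon>0$ such that the following holds for every box $E\subset(-\varepsilon,\varepsilon)^{nL}$. If a model $(\tilde\Psi,\tilde P,\tilde E)$ of depth at most $L$ satisfies*
$$\tilde\Psi(\tilde P\times\tilde E)=\Psi(P\times E),$$
*then it has depth $L$ and is equivalent to $(\Psi,P,E)$.*

The second model need not be regular, and its noise need not be small.

**Corollary 10.** *In theorem 9, let the sources $\mathbf S\in\mathbb R^m$ and $\mathbf T\in\mathbb R^{\tilde m}$ of the two models be supported on boxes with interior points. Let their first matrices $A$ and $B$ each have pairwise linearly independent columns. Then $\tilde m=m$, and $B=\alpha_1'A$ up to permutation and scaling of columns. If $E=\{0\}$, then moreover:*

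*(a) For $m=n$, inverting the second model recovers $\mathbf S$ up to permutation, scaling and translation.*

*(b) For any $m$, suppose that $\mathbf S$ and $\mathbf T$ each have independent components and give the same law of $\mathbf X$. Then their laws agree up to permutation, scaling and translation.*

The following lemma shows that regularity is the typical case.

**Lemma 11.** *Fix a type as in theorem 7 and a point $s$.*

*(a) Regularity at $s$ is an open and dense condition, both among $\mathcal C^N$ cascades and among analytic ones. The topology on activations is locally uniform $\mathcal C^N$ convergence.*

*(b) It holds for almost all matrices and coefficients if each activation has the form $t+c_0+\sum_{k=1}^Nc_k\tanh(t-b_k)$ with $\sum_{k\ge1}|c_k|<1$.*

*(c) It holds for almost all matrices and biases if $f_\nu=\sigma(\cdot+b_\nu)$, where $\sigma$ is a fixed analytic activation that satisfies no algebraic differential equation.*

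*For $n\ge3$ and a fixed polytope $P_0$ of dimension at least $n$, the pair $(\Psi,AP_0)$ is regular on an open dense set of analytic $(A,\Psi)$. It is regular almost everywhere in the families (b) and (c).*

The proofs of the theorems need three more lemmas. The first is the formal version of theorem 7 for the outermost layer. In it, $G$ has depth $\tilde L$, outer activations $g$ and outer matrix $B$.

**Lemma 12.** *Let $F$ be a generic formal cascade with $2\le d<n_1\le\dots\le n_L$.*

*(a) Let $H$ be a formal network and $\tau\in\mathfrak m^p$, with $F=H\circ\tau$ and $\operatorname{rank}_{\mathbb F}(H'\circ\tau)\le d$. Then every $u_\nu$ is parallel to a non-zero neuron input $v_\mu$ of $H\circ\tau$. In particular $|H|\ge|F|$.*

*(b) Let $G$ be a formal cascade with $d$ inputs and $|G|\le|F|$, and let $F=G\circ\tau$ with $\tau\in\mathfrak m^d$. Then $h=g^{-1}\circ f^L$ is linear, and $\tilde L=1$ exactly when $L=1$. If $L\ge2$, then $h'(0)A_L=BC$ for a monomial matrix $C$.*

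**Lemma 13.** *For each type in lemma 12 there are $N\ge2$ and a non-zero polynomial $\Delta_0$, in the matrix entries and the coefficients of order at most $N$, with the following property. Let $K=\mathbb R$, and let $F$ be any formal cascade with $\Delta_0(F)\ne0$. Assume the hypotheses of lemma 12, but require the composition identity and the vanishing of the $(d+1)$-minors only modulo $\mathfrak m^N$. Then $|H|\ge|F|$ holds in (a). The conclusions of (b) hold with "$h$ is linear" replaced by $h''(0)=0$.*

The last lemma shows that small noise does not hide the faces of $P$. Let $z_0\in P$, and let $\ell\neq0$ be a linear form that attains its maximum $M$ over $P$ at $z_0$. Put $x_0=\Psi(z_0,0)$. Near $(x_0,0)$ define the analytic function
$$\rho(x,e)=\ell(z),\qquad\text{where }\Psi(z,e)=x .$$
Call $(z_0,\ell)$ a *base point* if all $\partial\rho/\partial e_\nu$ are non-zero at $(x_0,0)$.

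**Lemma 14.** *For a base point there are open neighbourhoods $W\ni z_0$ and $U\ni x_0$, and a cube $V=(-\varepsilon,\varepsilon)^{nL}$, such that $\Psi(W\times V)\subset U$ and each $\partial\rho/\partial e_\nu$ has constant sign on $U\times V$. Let $E\subset V$ be a box. Let $e^\circ_\nu$ be the left endpoint of $E_\nu$ if that sign is positive, and the right endpoint otherwise. Then*
$$\rho(x,e^\circ)\le M\qquad\text{for all }x\in U\cap\Psi(P\times E).\tag{1}$$
*If $z\in W\cap P$ and $\ell(z)=M$, then $\Psi(z,e^\circ)$ is a border point of $\Psi(P\times E)$, and $(z,e^\circ)$ is its only preimage in $P\times E$.*

*Proof of lemma 12.* (a) Fix $\nu=(l,i)$. Let $w_\nu$ be the vector of partial derivatives of the output of $F$ with respect to $y_\nu$.

At the origin we have $(F',w_\nu)=J\,(M,\mathbf 1_i)$. Here $J$ is the injective Jacobian of the later layers, $M$ is the linear part of $y^l$, and $\mathbf 1_i$ is the $i$-th unit vector. By lemma 5 and $n_l>d$, the matrix $M$ still has rank $d$ after row $i$ is deleted. So $(F',w_\nu)$ has rank $d+1$, and there is a row vector $\xi$ over $\mathbb F$ with
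$$\xi F'=0,\qquad \xi w_\nu=1 .$$
Since $F'=(H'\circ\tau)\tau'$ has rank $d$, the matrices $F'$ and $H'\circ\tau$ have the same column space. Hence also $\xi\,(H'\circ\tau)=0$.

Apply $D=D_{\nu,\varphi}$ to $F=H\circ\tau$. The chain rule gives
$$\varphi(u_\nu)\,w_\nu=\sum_\mu g_\mu^D(v_\mu)\,\tilde w_\mu+\sum_bD(b)\,\tilde w_b+(H'\circ\tau)\,\tau^D .$$
Here $b$ runs over the finitely many linear weights of $H$. The vectors $\tilde w_\mu$ and $\tilde w_b$ are the partial derivatives of the output with respect to $z_\mu$ and $b$, composed with $\tau$. They do not depend on $D$.

Multiplying by $\xi$ shows that, for every $\varphi\in tK[t]$,
$$\varphi(u_\nu)\in\sum_{\mu:\,v_\mu\ne0}(\xi\tilde w_\mu)\,K[[v_\mu]]+\sum_b(\xi\tilde w_b)\,K .$$
By lemma 4, some non-zero $v_\mu$ is parallel to $u_\nu$. A non-zero element of $\mathfrak m$ has a non-zero gradient, so by lemma 5 it is parallel to at most one $u_\nu$. Hence $|H|\ge|F|$.

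(b) Part (a) applies to $G$. As $|G|\le|F|$, parallelism is a bijection between the neurons of $F$ and those of $G\circ\tau$. The inputs of the outer layer of $G\circ\tau$ are $h_i(u^L_i)$, so the two outer layers correspond to each other. In particular, $\tilde L=1$ exactly when $L=1$.

*The case $L=1$.* Here $h(A_1s)=B\tau$, so the series $h_i(u_i)$ span a $K$-space of dimension at most $d$. Any $d+1$ of them therefore satisfy a non-trivial relation, say $\sum_{i\le d+1}c_ih_i(u_i)=0$. Any $d$ of the linear forms $u_i$ are independent, so the linear part of the relation shows that all $c_i\ne0$.

Take $u_1,\dots,u_d$ as coordinates. Then $u_{d+1}=\sum a_ku_k$ with all $a_k\ne0$. Applying $\partial^2/\partial u_1\partial u_2$ to the relation gives $h_{d+1}''=0$. The numbering was arbitrary, so $h$ is linear.

*The case $L\ge2$.* Write $y=y^{L-1}$, and let $z$ be the output of layer $\tilde L-1$ of $G\circ\tau$. By the bijection, $z_j=\theta_j(u_{\nu_j})\ne0$, where the $\nu_j$ are distinct neurons of $F$ in layers below $L$. Thus
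$$h_i(u_i^L)=\sum_j(B_{ij}\theta_j)(u_{\nu_j}).\tag{2}$$

Put $\kappa=(L-1,1)$, and apply $D=D_{\kappa,\varphi}$ to (2). This derivation annihilates every $u_\nu$ below layer $L$, so
$$h_i^D(u_i^L)+(A_L)_{i1}\,h_i'(u_i^L)\,\varphi(u_\kappa)=\sum_j(B_{ij}\theta_j)^D(u_{\nu_j}).$$
Now apply a vector field $\partial$ with $\partial u_i^L=1$ and $\partial u_\kappa=0$. It removes any term on the right with $\nu_j=\kappa$, and leaves
$$(A_L)_{i1}\,h_i''(u_i^L)\,\varphi(u_\kappa)\in K[[u_i^L]]+\sum_{\nu_j\ne\kappa}(\partial u_{\nu_j})\,K[[u_{\nu_j}]] .$$
The right side is thin for $u_\kappa$, and $(A_L)_{i1}\ne0$. Lemma 4 gives $h_i''=0$.

Next we claim that for every neuron $\kappa$ of layer $L-1$,
$$y_\kappa\notin\sum_{\nu\ne\kappa}K[[u_\nu]],\tag{3}$$
where the sum runs over layers below $L$. Otherwise, applying $D_{\kappa,\varphi}$ would put every $\varphi(u_\kappa)$ in the same sum, contrary to lemma 4.

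Let $B^+$ be a left inverse of $B$, and put $C=B^+h'(0)A_L$. Then $z=Cy$, that is,
$$\theta_j(u_{\nu_j})=\sum_kC_{jk}y_k .$$
By (3), $C_{jk}\ne0$ is possible only if $\nu_j=(L-1,k)$. Since $z_j\ne0$, each row of $C$ has exactly one non-zero entry, and these entries lie in distinct columns.

By (3) again, the $y_k$ are linearly independent over $K$. So $BCy=h'(0)A_Ly$ implies $BC=h'(0)A_L$. Hence $C$ is injective, and therefore monomial. $\square$

*Proof of lemma 13.* A network $H$ depends on its input only through $|H|+n_L$ linear forms. Factoring out their common kernel does not change the column space of $H'$, so we may assume $p\le|H|+n_L$. Counterexamples to (a) have $|H|<|F|$, and counterexamples to (b) have $|G|\le|F|$. Thus only finitely many shapes of $H$ and $G$ matter.

Enumerate as $Q_1,Q_2,\dots$ the non-zero integer polynomials in the countably many parameters of $F$. Choose $N_k\ge k+1$ larger than every order of coefficient that occurs in $Q_1,\dots,Q_k$. Suppose the lemma fails for each pair $(N_k,\,Q_1\cdots Q_k)$, and choose a counterexample for each $k$. After passing to a subsequence, they all violate the same part and have the same shape.

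Let $K$ be the ultrapower of $\mathbb R$ along a non-principal ultrafilter on this subsequence. It is a field of characteristic zero. The sequences of coefficients define $F$, $\tau$ and $H$ (or $G$) over $K$. Injectivity of matrices and non-vanishing of linear coefficients are inherited.

Each $Q_j$ is non-zero on all late counterexamples, so $F$ is generic. Each coefficient of the composition identity, and of each $(d+1)$-minor, is an integer polynomial in finitely many of the coefficients, and it vanishes on all late counterexamples. So the hypotheses of lemma 12 hold exactly over $K$.

The conclusions required in lemma 13 are conditions on the shape, together with finitely many polynomial equations and inequations in the coefficients and the entries of $C$. They hold over $K$ by lemma 12. Hence they hold for one of the counterexamples, a contradiction. $\square$

*Proof of theorem 7.* Let $N$ be the largest of the integers given by lemma 13 for the types of the truncations of $F$. Let $\Delta$ be the product of the corresponding polynomials $\Delta_0$, written in terms of derivatives, and of all $d\times d$ minors of the Jacobians of the $u^l$. These minors are polynomials in the jet, and they are non-zero by lemma 5.

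At a regular point, centre all variables and replace each function by its Taylor polynomial of degree $N$. Lemma 13 then applies, and it gives (a).

For (b), the left inverse of $G$ gives a $\mathcal C^N$ map $\tau$ with $F=G\circ\tau$ on $\Omega$. Put $h=g^{-1}\circ f^L$. By lemma 13, $h_i''(u_i^L(s))=0$ at every regular $s$, and by continuity at every $s\in\Omega$. The set $u_i^L(\Omega)$ is a non-degenerate interval. So $h$ agrees on $u^L(\Omega)$ with an invertible diagonal affine map $\alpha_L$.

If $L=1$, then $\tilde L=1$ and $B\tau(s)=\alpha_1(A_1s)$. Hence $\tau$ is affine and invertible, and we take $\beta_0=\tau$.

If $L\ge2$, lemma 13 gives $\alpha_L'A_L=BC$ with $C$ monomial. Renumber the neurons of layer $\tilde L-1$ so that $C$ is diagonal. The output $z$ of that layer of $G\circ\tau$ satisfies
$$Bz=\alpha_L(A_Ly^{L-1})=BCy^{L-1}+\text{const}.$$
Since $B$ is injective, $z=\beta_{L-1}(y^{L-1})$ for a diagonal affine map $\beta_{L-1}$ with $B\circ\beta_{L-1}=\alpha_L\circ A_L$.

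Remove the outer layer of both cascades, and compose what remains of $G$ with $\beta_{L-1}^{-1}$. The resulting pair again satisfies the hypotheses of (b). Induction on $L$ completes the proof. $\square$

*Proof of lemma 11.* (a) Openness is clear. For density, first perturb the matrices. Then replace $f_\nu'$ by $f_\nu'\exp(q_\nu)$, where $q_\nu$ is a polynomial of degree less than $N$ with small coefficients, keeping the value $f_\nu(u_\nu(s))$. The resulting jets fill a neighbourhood of the original jet, and $\Delta$ cannot vanish on all of it.

In (b) and (c), $\Delta(j^NF(s))$ is an analytic function of the parameters. It suffices to show that it is not identically zero.

(b) Choose each $c_0$ so that $y_\nu(s)=u_\nu(s)$. Then the numbers $u_\nu(s)$ depend only on the matrices. The functions $\tanh',\dots,\tanh^{(N)}$ are linearly independent. So, for given matrices, we can choose the $b_k$ such that each matrix $\big(\tanh^{(j)}(u_\nu(s)-b_k)\big)_{j,k}$ is invertible. As the matrices and $c_1,\dots,c_N$ vary, the jets then fill an open set.

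(c) Choosing the biases layer by layer, we can give the arguments $t_\nu=u_\nu(s)+b_\nu$ arbitrary values. The functions $\sigma',\dots,\sigma^{(N)}$ are algebraically independent. So the functions $\sigma^{(k)}(t_\nu)$ of the separate variables $t_\nu$ are jointly algebraically independent, and $\Delta$ does not vanish identically.

For the last assertion, the hyperplane of each facet of $AP_0$ is the image of an $(n-1)$-dimensional affine subspace spanned by vertices of $P_0$. There are finitely many such subspaces. Fix a parametrization of each. Its linear part, multiplied by $A$, ranges over all of $\mathrm{Mat}(n\times(n-1))$ as $A$ varies. So (a), (b) and (c) apply to each of the finitely many resulting cascades. $\square$

*Proof of lemma 14.* The neighbourhoods exist by continuity. For $x\in U$, the function $\rho(x,\cdot)$ is strictly monotone in each variable on $V$, so $e^\circ$ is its unique minimizer on $E$. If $x=\Psi(z,e)\in U$ with $(z,e)\in P\times E$, then
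$$\rho(x,e^\circ)\le\rho(x,e)=\ell(z)\le M .$$
This proves (1). Equality throughout forces $e=e^\circ$, and then $z$ is determined by $x$. Finally, $\rho(\cdot,e^\circ)$ has no critical points, so points of $U\cap\Psi(P\times E)$ with $\rho(x,e^\circ)=M$ lie on the border. $\square$

*Proof of theorem 9.* Write $R=\Psi(P\times E)$.

**Step 1: choice of base points.** Let $z_0$ be a regular point in the relative interior of a facet, and let $\ell$ be the outer normal of that facet. For $\nu=(l,i)$, let $F_l:z\mapsto y^l$ be the truncation of $\Psi(\cdot,0)$. Then
$$\frac{\partial\rho}{\partial e_\nu}(x_0,0)=-\frac{\partial(\ell\circ F_l^{-1})}{\partial y_i}\big(F_l(z_0)\big).$$
Up to a negative factor, this is the $i$-th component of the outer normal of $F_l(P)$. It is non-zero because the minors in $\Delta$ are non-zero. So $(z_0,\ell)$ is a base point, and we call it a *facet base point*.

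For each $\nu$, both signs of $\partial\rho/\partial e_\nu$ occur. Indeed, almost every line in direction $\mathbf 1_i$ meets the border of $F_l(P)$ only in images of facet base points. Take such a line through the interior. At its first and last points in $F_l(P)$, the $i$-th components of the outer normal have opposite signs.

At a vertex $z_0$, the forms $\ell$ maximized only at $z_0$ make up an open cone. Each $\partial\rho/\partial e_\nu$ is a non-zero linear function of $\ell$. So some form in this cone gives a base point.

Fix finitely many base points: one on each facet, one on a facet for each neuron and each sign, and one at each vertex. Choose $\varepsilon$ so that lemma 14 holds for all of them. Shrink $\varepsilon$ and $W$ so that, for each facet base point, $\Psi(\iota(\cdot),e)$ is regular on $\iota^{-1}(W)$ for all $e\in V$.

**Step 2: on these pieces of the border, the noise of the second model is constant.** Take a facet base point and put $F^\circ=\Psi(\iota(\cdot),e^\circ)$. By lemma 14, $F^\circ$ maps a small ball $\Omega\subset\mathbb R^{n-1}$ into the border of $R=\tilde\Psi(\tilde P\times\tilde E)$.

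For each face $\Phi$ of the polytope $\tilde P\times\tilde E$, consider the analytic set
$$\{(s,q)\in\Omega\times\operatorname{relint}\Phi:\ F^\circ(s)=\tilde\Psi(q)\}.$$
A real analytic set is a countable union of analytic submanifolds [4]. The projections of these submanifolds cover $\Omega$. By Sard's theorem, one of them projects submersively at some point. After shrinking $\Omega$, we obtain a face $\Phi$ and an analytic map $\tau:\Omega\to\operatorname{relint}\Phi$ with $F^\circ=\tilde\Psi\circ\tau$.

The restriction of $\tilde\Psi$ to the affine hull of $\Phi$ has rank at most $n-1$ along $\tau$. Otherwise $F^\circ(s)$ would be an interior point of $R$.

Suppose some noise coordinates vary on $\Phi$. For each such coordinate $e_\mu$, use the noisy output $g_\mu(v_\mu)+e_\mu$ as a coordinate in its place. This is a triangular analytic change of coordinates on the affine hull of $\Phi$, so it preserves the rank. In the new coordinates, the restriction of $\tilde\Psi$ is a network in which these neurons are no longer needed, because their outputs have become inputs. It has fewer than $nL=|F^\circ|$ neurons, contradicting theorem 7(a).

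Hence $\Phi=\Phi_0\times\{e^*\}$ for a face $\Phi_0$ of $\tilde P$, and we can write $\tau(s)=(z^*(s),e^*)$. Since $\tilde\Psi(\cdot,e^*)$ is an immersion and $F^\circ$ has rank $n-1$, the face $\Phi_0$ has dimension exactly $n-1$. So theorem 7(b) applies to $F^\circ$ and to the restriction of $\tilde\Psi(\cdot,e^*)$ to the hyperplane of $\Phi_0$.

**Step 3: the layers agree.** Apply step 2 at one facet base point. The depths are equal, and the relations of definition 6 hold for the activations $f^l+e^{\circ l}$ and $g^l+e^{*l}$, up to shifts of the first-layer arguments. The relations between activations hold on non-degenerate intervals, and hence on $\mathbb R$ by analyticity. Replacing the second model by an equivalent one, we may assume $\tilde\Psi=\Psi$. It remains to show $\tilde P=P$ and $\tilde E=E$.

**Step 4: $z^*=\iota$ and $e^*=e^\circ$ at every facet base point.** Apply step 2 to the normalized model. By theorem 7(b), for each outer neuron $\nu$ the two inputs are related by $u_\nu^*=au_\nu+b$. By analyticity,
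$$f_\nu(at+b)+e_\nu^*=f_\nu(t)+e_\nu^\circ\qquad\text{for all }t\in\mathbb R .$$
If $a\ne1$, evaluating at the fixed point of $t\mapsto at+b$ gives $e^*_\nu=e^\circ_\nu$. Injectivity of $f_\nu$ then gives $at+b=t$ for all $t$, a contradiction. So $a=1$. Since $f_\nu'$ is not periodic, $b=0$, and hence $e_\nu^*=e_\nu^\circ$.

The inputs of the outer layer thus coincide, and so do the noisy outputs of layer $L-1$. The truncations are regular, so the argument can be repeated down to the first layer. In particular, for each facet base point there is a point $z\in W$ on its facet with $(z,e^\circ)\in\tilde P\times\tilde E$.

**Step 5: the ranges agree.** Let $(z',e)\in\tilde P\times\tilde E$ be close to such a point $(z,e^\circ)$. Then $x=\Psi(z',e)$ lies in $U\cap R$, so (1) applies.

Taking $e=e^\circ$ gives $\ell(z')\le M$. By convexity, $\ell\le M$ on all of $\tilde P$. This holds for every facet of $P$, so $\tilde P\subset P$.

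Taking $z'=z$ gives $\rho(x,e^\circ)\le M=\rho(x,e)$. Let $e$ differ from $e^\circ$ only in coordinate $\nu$. Strict monotonicity shows that $e_\nu^\circ$ is the left endpoint of $\tilde E_\nu$ if $\partial\rho/\partial e_\nu>0$, and the right endpoint otherwise. The same is true of $E_\nu$, and both signs occur. Hence $\tilde E=E$.

Finally, let $z_0$ be a vertex of $P$, and let $e^\circ$ belong to its base point. By lemma 14, the point $\Psi(z_0,e^\circ)\in R$ has only one preimage in $P\times E$. It has a preimage in $\tilde P\times E\subset P\times E$, so $z_0\in\tilde P$. Therefore $\tilde P=P$. $\square$

*Proof of corollary 10.* The polytope $P$ is a sum of segments parallel to the columns $a_j$ of $A$, so every edge is parallel to a column. Conversely, a linear form that vanishes on $a_j$ and on no other column is maximized on an edge parallel to $a_j$. The same holds for $\tilde P$ and $B$. As $\tilde P=\alpha_1(P)$, the first assertion follows.

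If $E=\{0\}$, then $\tilde E$ is a point, and the second model recovers $\alpha_1(A\mathbf S)$ from $\mathbf X$. For $m=n$ the matrix $B^{-1}\alpha_1'A$ is monomial, which proves (a).

For (b) we use the classical argument with characteristic functions; see [8]. After permuting and scaling $\mathbf T$, the vectors $A\mathbf S$ and $A\mathbf T$ have the same law up to a shift. Let $\phi_j$ and $\tilde\phi_j$ be the characteristic functions of $S_j$ and $T_j$, and put $\psi_j=\log(\phi_j/\tilde\phi_j)$ near $0$. Then $\sum_j\psi_j(a_j\cdot\omega)$ is linear in $\omega$.

For $k\ge m-1$, the powers $(a_j\cdot\omega)^k$ of $m$ pairwise independent linear forms are linearly independent. So every $\psi_j$ is a polynomial. The sources are bounded, so $\phi_j$ and $\tilde\phi_j$ are entire of order at most one. Their entire quotient $\exp\psi_j$ then also has order at most one. Thus $\psi_j$ is linear, and the laws of $S_j$ and $T_j$ differ by a translation. $\square$

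## 4 Conclusion

The border method of [3, 16] extends to every depth once there are three channels. For a regular analytic mixture with non-periodic derivatives and small bounded noise, the support determines the layers, the mixed source polytope and the noise ranges among all models of no greater depth. The sources may be dependent, and there may be more of them than sensors. The reason is local: each neuron leaves its own foliation on the border, and any other description of that border must spend a neuron on it.

Our compactness argument gives neither a bound on $N$ nor a formula for $\Delta$. In particular, we have not shown that networks whose only activation is $\tanh$ are regular. The noise threshold depends on the model, and we give no algorithm. Deep mixtures with two channels remain outside the theorem, because their border is a curve.
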